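\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\title{Recovery Risk Measures in Corporate Groups:\\ What Survives Consolidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

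\begin{document}
\maketitle

\begin{abstract}
Recovery risk measures built from optimized certainty equivalents (Recovery OCEs) are convex, which suggests that a group of compliant firms is compliant as a whole. We show that this fails once the firms can owe each other money, even if these debts are paid in full in every state, and we determine what remains. A finite Recovery OCE test is inherited by the consolidated balance sheet if and only if its partial-recovery regimes are redundant. A single regime consolidates, up to closure, to its convex surplus-invariant hull. This hull imposes a constraint exactly when the utility is bounded above and its divergence grows at most quadratically. For the truncated-quadratic utility, it is precisely a bound on the expected deficit. Under Recovery Average Value at Risk, $n\geq3$ entities can remove all partial-recovery requirements, without changing any creditor's payoff, if and only if $n$ is at least the ratio of the largest to the smallest tail level. For nonredundant power-divergence specifications, the largest capital relief is $\theta\log2$ in the entropic case, with an explicit scale $\theta$, and is infinite for every exponent $p>1$.
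\end{abstract}

\section{Introduction}

A recovery risk measure tests assets $A$ against several fractions $r$ of the liabilities $L$, by requiring each position $A-rL$ to be acceptable \cite{MWW}. Pl\"uckebaum and Weber \cite{PW} study the case in which acceptability is defined by optimized certainty equivalents (OCEs), and ask which of the resulting requirements are implied by the others. We ask which of them still constrain a \emph{group} when they are imposed on each of its members. For an ordinary convex risk measure all is well, because debts between members cancel when net asset values are added. In a recovery test they do not cancel. If two solvent firms owe each other $C$, each counts the receivable in full and the payable only at the fraction $r$. Both positions improve by $(1-r)C$, although nobody's payoff has changed.

We give a general theory of this effect, with intragroup claims valued at what is actually paid on them. Two entities suffice to break every finite Recovery OCE test that differs from its full-recovery regime (Theorem~\ref{thm:inherit}). We identify the constraint that a regime does place on the group (Theorem~\ref{thm:hull}) and classify all utilities by its strength: a regime survives up to a bounded amount of cash, survives with unbounded relief but still limits the expected deficit, or disappears (Theorem~\ref{thm:class}). We then obtain sharp results for the two families analyzed in \cite{PW}. Recovery Average Value at Risk (RecAV@R), although coherent, collapses to plain AV@R at an explicit number of entities (Theorem~\ref{thm:avar}). Among nonredundant power-divergence specifications, only the entropic ones have bounded capital relief, and we compute it exactly (Theorem~\ref{thm:power}). Thus RecAV@R, whose guarantee for a single firm is the most transparent, is among the least robust choices for a group.

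Section~2 sets up the group model. Section~3 treats general utilities, and Section~4 treats RecAV@R and power-divergence OCEs. Section~5 evaluates the results for the two specifications used in \cite{PW}. The longer proofs appear in the appendix.

\subsection{Related Literature}

Recovery risk measures are due to Munari, Weber, and Wilhelmy \cite{MWW}, who point out that subadditivity supports limit systems within a firm. Portfolio selection under RecAV@R is studied in \cite{MPW}. From \cite{PW} we take the Recovery OCE framework, the convex-combination argument for screening regimes, and the use of severe losses on rare events to isolate one regime. Our results are consistent with the subadditivity in \cite{MWW}. That property concerns liabilities that add up across units, which gross liabilities do not.

The closest work on groups concerns regulatory arbitrage. Wang \cite{Wang}, Embrechts, Liu, and Wang \cite{ELW}, and Weber \cite{Weber} show how splitting a net asset value defeats risk measures that are not subadditive, such as Value at Risk. In those models coherent risk measures are immune; see also \cite{FK} on convex group regulation. We borrow from \cite{ELW,Weber} the device of dividing the default event among entities, and from Wang and Zitikis \cite{WZ} the fact that AV@R is additive for positions with a common tail event. What is new here is that intragroup debt makes arbitrage possible under convex and even coherent tests. Debts are cleared as in Eisenberg and Noe \cite{EN}.

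A third line of work studies tests that depend only on the negative part of a position \cite{Staum,CDH}. Koch-Medina and Munari \cite{KM} discuss the failure of AV@R to be surplus invariant in this sense. Koch-Medina, Munari, and \v{S}iki\'c \cite{KMS} describe the closed convex surplus-invariant acceptance sets and show that the coherent ones are scenario tests. There, surplus invariance is an axiom. Here it results from consolidation, and the task is to compute the convex surplus-invariant hull of an OCE acceptance set.

\section{Recovery OCE Tests for Corporate Groups}

This section recalls finite recovery specifications, defines compliance for a group, and reduces arbitrary networks of debts to pairs of offsetting contracts.

\subsection{Finite Recovery Specifications}

The probability space $(\Omega,\mathcal F,\PP)$ is atomless, $W^-:=\max\{-W,0\}$, and norms and closures refer to $L^\infty$. A \emph{utility} is a concave nondecreasing function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(x)\leq x$. It defines the convex monetary risk measure
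\[
\rho_u(W):=-\max_{m\in\mathbb R}\{m+\E[u(W-m)]\},\qquad W\in L^\infty.
\]
We call $W$ \emph{$u$-acceptable} if $\rho_u(W)\leq0$. The maximum is attained between the essential infimum and supremum of $W$ \cite[Lemma~2.1.2]{PW}. As $u$ is locally Lipschitz, for each $M$ there is therefore a constant $K$ with
\begin{equation}\label{eq:lip}
|\rho_u(W)-\rho_u(W')|\leq K\,\E|W-W'|\qquad\text{whenever }\|W\|,\|W'\|\leq M.
\end{equation}
The \emph{divergence} of $u$ is $\phi(z):=\sup_x\{u(x)-zx\}$. It satisfies $\phi\geq0$, $\phi(1)=0$, $\phi(0)=\sup u$, and by \cite{BT,FS}
\begin{equation}\label{eq:dual}
\rho_u(W)=\sup\{\E[-ZW]-\E[\phi(Z)]:Z\geq0,\ \E[Z]=1\}.
\end{equation}

The \emph{power-divergence OCE} with exponent $p\geq1$ and scale $\theta>0$ has $\phi=\theta\phi_p$, where
\[
\phi_1(z)=z\log z-z+1,\qquad \phi_p(z)=\frac{z^p-pz+p-1}{p(p-1)}\quad(p>1),\qquad z\geq0.
\]
The case $p=1$ is the entropic risk measure $\theta\log\E[e^{-W/\theta}]$, and $p=2$ gives the truncated-quadratic utility. The utility $-x^-/\alpha$ with $\alpha\in(0,1]$ generates $\AVaR_\alpha$, so that
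\begin{equation}\label{eq:avar}
\AVaR_\alpha(W)\leq0\iff \E[(m-W)^+]\leq\alpha m\ \text{ for some }m\geq0.
\end{equation}
This condition implies $\PP(W<0)<\alpha$. For $\alpha=1$ it reads $\E[W]\geq0$.

A \emph{balance sheet} is a pair $(A,L)\in\cB:=L^\infty_+\times L^\infty_+$. A \emph{specification} consists of regimes $(r_j,u_j)$ with $0<r_1<\dots<r_{l+1}=1$ and $l\geq1$. Set
\[
R_j(A,L):=\rho_{u_j}(A-r_jL),\qquad R:=\max_jR_j,
\]
\[
\cA:=\{(A,L)\in\cB:R(A,L)\leq0\},\qquad \cS:=\{(A,L)\in\cB:R_{l+1}(A,L)\leq0\}.
\]
If $u_1\leq\dots\leq u_{l+1}$, then $R(A,L)$ is the Recovery OCE of $(A-L,L)$ \cite[Proposition~2.3.1]{PW}. We assume an ordering only where stated. To study a regime in isolation, we sometimes omit the full-recovery regime, and then put $\cS:=\cB$.

\subsection{Group Structures and Compliance}

The recovery rate of a balance sheet is $\pi(A,L):=\min\{1,A/L\}$, with value $1$ on $\{L=0\}$.

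\begin{definition}
A \emph{structure} of $(A,L)\in\cB$ with $n$ entities consists of weights $w_i>0$ with sum $1$, outside balance sheets $(A_i,L_i)\in\cB$ with sum $(A,L)$, and debts $C_{ik}\in L^\infty_+$ owed by entity $i$ to entity $k$, where $C_{ii}=0$. With $C_i:=\sum_kC_{ik}$, the gross balance sheets are
\[
\bar A_i:=A_i+\sum_k\pi_kC_{ki},\qquad \bar L_i:=L_i+C_i.
\]
Here $(\pi_i)$ is, state by state, the greatest vector in $[0,1]^n$ with $\pi_i\bar L_i=\min\{\bar A_i,\bar L_i\}$ for all $i$. The structure is
\begin{itemize}
\item \emph{compliant} if $w_i^{-1}(\bar A_i,\bar L_i)\in\cA$ for all $i$;
\item \emph{honored} if $\pi_iC_i=C_i$ for all $i$;
\item \emph{neutral} if it is honored and $\pi_iL_i=\pi(A,L)L_i$ for all $i$.
\end{itemize}
Let $\cG_n$ be the set of balance sheets that have a compliant structure with $n$ entities, and let $\cG:=\bigcup_n\cG_n$. The \emph{capital relief} is $\Lambda:=\sup_{\cG}R$.
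\end{definition}

\begin{remark}
The definition calls for three comments.
\begin{itemize}
\item[(i)] The vector $(\pi_i)$ is the clearing vector of \cite{EN}. It is the decreasing limit of the iteration $\pi_i\leftarrow\pi(\bar A_i,\bar L_i)$ started at $1$, and hence measurable. In a neutral structure, no intragroup debt is ever in default, and each outside creditor receives exactly what the consolidated firm would pay.
\item[(ii)] The weights divide a fixed risk tolerance among the entities. For power-divergence OCEs, entity $i$ is tested with the scales $w_i\theta_j$, and for RecAV@R the weights play no role. Without intragroup debts, convexity would give $\cG=\cA$, so any relief is due to these debts. Applying the unscaled test to each entity would only enlarge $\cG$.
\item[(iii)] As in \cite{ELW,Weber}, the allocation and the contracts may depend on the state. The number $\Lambda$ is the supremum of the cash that a compliant group would have to raise to pass the test on a consolidated basis.
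\end{itemize}
\end{remark}

\subsection{Reduction to Mirror Contracts}

A \emph{mirror contract} obliges two identical firms to pay each other the same amount $C$. Accordingly, let
\[
\cM:=\{(A,L)\in\cB:(A+\pi(A,L)C,\ L+C)\in\cA\text{ for some }C\in L^\infty_+\}.
\]

\begin{proposition}[Mirror representation]\label{prop:mirror}
Every element of $\cG_n$ is a convex combination of $n$ elements of $\cM$. Every convex combination of $n$ elements of $\cM$ with positive weights lies in $\cG_{2n}$. In particular, $\cG=\conv\cM$.
\end{proposition}

\begin{proof}
Given a compliant structure, put $A_i':=\bar A_i-\pi_iC_i$. Since $\bar A_i\geq\pi_i\bar L_i$,
\begin{equation}\label{eq:net}
\sum_iA_i'=A,\qquad A_i'\geq\pi_iL_i.
\end{equation}
Hence $\pi(A_i',L_i)\geq\pi_i$ and $A_i'+\pi(A_i',L_i)C_i\geq\bar A_i$. By monotonicity, $w_i^{-1}(A_i',L_i)\in\cM$, which proves the first claim.

Conversely, let $(A,L)=\sum_i\lambda_i(A^i,L^i)$, where $(A^i,L^i)\in\cM$ with amount $C^i$. For each $i$, create two entities of weight $\lambda_i/2$ that each hold $\lambda_i(A^i,L^i)/2$ and owe each other $\lambda_iC^i/2$. Their common clearing rate is the greatest $x\in[0,1]$ with $x(L^i+C^i)=\min\{A^i+xC^i,L^i+C^i\}$, namely $\pi(A^i,L^i)$. The structure is therefore compliant.
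\end{proof}

\begin{corollary}\label{cor:basic}
We have $\cA\subseteq\cG\subseteq\cS$. For $(A,L)\in\cG_n$ and each $j$, there are $u_j$-acceptable positions $W_1,\dots,W_n$ with
\begin{equation}\label{eq:deficit}
(r_jL-A)^+\leq\sum_{i=1}^nw_iW_i^-.
\end{equation}
\end{corollary}

\begin{proof}
For $(A,L)\in\cM$, the position $W=A-r_jL+(\pi(A,L)-r_j)C$ is $u_j$-acceptable. It is at most $A-r_jL$ on $\{A<r_jL\}$, and everywhere if $r_j=1$. Thus $(r_jL-A)^+\leq W^-$ and $\cM\subseteq\cS$. Now take convex combinations.
\end{proof}

Most of our constructions let the entities take state-dependent shares of the whole business. They use the following condition.
\begin{itemize}
\item[(S)] The full-recovery regime is $\AVaR_\alpha$ for some $\alpha\in(0,1]$, or it is omitted.
\end{itemize}

\begin{lemma}[Sharing the default event]\label{lem:share}
Assume \textup{(S)}, let $(A,L)\in\cS$, and put $D:=\{A<L\}$. Let $\lambda_1,\dots,\lambda_n>0$ have sum $1$, let $H_i\in L^\infty_+$ satisfy $\sum_i\lambda_iH_i=1$ on $D$, and put $D_i:=D\cap\{H_i>0\}$. Suppose that for all $i$ and all $j\leq l$ there is a $u_j$-acceptable $W_{ij}$ with
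\[
H_i(A-r_jL)\geq W_{ij}\qquad\text{on }D_i.
\]
Then $(A,L)$ has a compliant neutral structure with $2n$ entities. It has one with $n$ entities if $n\geq3$, $\lambda_i=1/n$, and the $D_i$ are disjoint.
\end{lemma}

\begin{proof}
If $\PP(D)=0$, split $(A,L)$ proportionally. Otherwise put $X:=A-L$ and redefine $H_i$ on $D^c$ as the constant $h_i:=\E[H_iX^-]/\E[X^-]$. Then $\sum_i\lambda_iH_i=1$ everywhere. We claim that
\begin{equation}\label{eq:gross}
\bigl(H_iA+c\one_{D_i^c},\ H_iL+c\one_{D_i^c}\bigr)\in\cA\qquad\text{for large }c.
\end{equation}
For $j\leq l$, the position at level $r_j$ is at least $W_{ij}$ on $D_i$ and at least $(1-r_j)c$ elsewhere, so it is acceptable for large $c$. If the full-recovery regime is present, take $m$ for $X$ from \eqref{eq:avar}. Since $(m-X)^+=(m-X^+)^++X^-$,
\[
\E[(h_im-H_iX)^+]=h_i\E[(m-X^+)^+]+\E[H_iX^-]=h_i\E[(m-X)^+]\leq\alpha h_im.
\]
This proves \eqref{eq:gross}.

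The balance sheet $H_i(A,L)$ has recovery rate $A/L$ on $D_i$ and $1$ elsewhere. It therefore belongs to $\cM$, and the structure from Proposition~\ref{prop:mirror} is neutral. In the disjoint case, give entity $i$ the business $H_i(A,L)/n$. Each state lies outside $D_i$ for at least two indices $i$. Let these entities owe $c/n$ along a cycle, in the order of their indices. The debts are paid in full, and the normalized gross balance sheets are again those in \eqref{eq:gross}.
\end{proof}

\section{Consolidation of Recovery Regimes}

We first show that consolidation weakens every test with a nontrivial recovery requirement. We then identify what is left of a regime and classify the possible outcomes.

\subsection{Inheritance and Redundancy}

\begin{theorem}[Inheritance forces redundancy]\label{thm:inherit}
For every specification, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cG=\cA$.
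\item[(ii)] Every balance sheet that has a compliant neutral structure with two entities lies in $\cA$.
\item[(iii)] $\cA=\cS$, that is, the full-recovery regime implies all other regimes on $\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
If $\cA\neq\cS$, we construct a balance sheet that passes the full-recovery regime, narrowly fails the test, and vanishes on a small event. A mirror contract on that event closes the gap. The complete proof is in Appendix~\ref{app:inherit}.
\end{proof}

\subsection{The Consolidated Form of a Recovery Regime}

\begin{definition}
The \emph{deficit set} of a utility $u$ is $\cK_u:=\conv\{W^-:W\in L^\infty,\ \rho_u(W)\leq0\}$.
\end{definition}

This set is solid: if $0\leq N\leq N'=\sum_i\lambda_iW_i^-$, then $N\in\cK_u$, as one sees by replacing $W_i$ with $W_i^+-(N/N')W_i^-\geq W_i$, where $0/0:=0$. Recall that a set of positions is \emph{surplus invariant} if, with $W$, it contains every $V$ with $V^-\leq W^-$. Thus $\{W:W^-\in\cK_u\}$ is the smallest convex surplus-invariant set containing all $u$-acceptable positions.

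By \eqref{eq:deficit}, every specification satisfies
\begin{equation}\label{eq:K}
(r_jL-A)^+\in\cK_{u_j}\qquad\text{for all }(A,L)\in\cG\text{ and all }j.
\end{equation}
A regime guarantees nothing beyond this.

\begin{theorem}[Exact consolidated requirement]\label{thm:hull}
Assume \textup{(S)} and let $(r,u)$ be the only regime with $r<1$. Then
\[
\overline{\cG}=\bigl\{(A,L)\in\cS:(rL-A)^+\in\overline{\cK_u}\bigr\}.
\]
Each balance sheet in this set has a compliant neutral structure after any positive amount of cash is added.
\end{theorem}

\begin{proof}
The right-hand side is closed and contains $\cG$. Let $(A,L)$ belong to it, fix $\delta>0$, and put $A':=A+2\delta$ and $N:=(rL-A')^+$. Choose acceptable $W_i$ and positive convex weights with $\sum_i\lambda_iW_i^-\geq(rL-A)^+-\delta$. The positions $V_i:=W_i+\delta$ satisfy $\rho_u(V_i)\leq-\delta$ and
\[
N\leq\Bigl(\sum_i\lambda_iW_i^--\delta\Bigr)^+\leq\sum_i\lambda_iV_i^-=:N'.
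\]
The default event of $(A',L)$ is the disjoint union of $\{N>0\}$ and $E:=\{rL\leq A'<L\}$. Partition $E$ into events $E_1,\dots,E_k$ of probability at most $1/k$, and set
\[
H_{ih}:=\frac{V_i^-}{N'}\one_{\{N>0\}}+k\one_{E_h},\qquad V_{ih}:=V_i\one_{E_h^c}.
\]
The $H_{ih}$ are bounded, and $\sum_{i,h}(\lambda_i/k)H_{ih}=1$ on the default event. By \eqref{eq:lip}, all $V_{ih}$ are acceptable for large $k$. On $\{N>0,\,H_{ih}>0\}$ we have $V_i<0$, and hence $H_{ih}(A'-rL)=-H_{ih}N\geq V_i=V_{ih}$. On $E_h$ we have $H_{ih}(A'-rL)\geq0=V_{ih}$. Lemma~\ref{lem:share} therefore applies to $(A',L)$.
\end{proof}

\subsection{Classification of Utilities}

The size of $\cK_u$ is governed by one function of one variable.

\begin{definition}
The \emph{loss allowance} of $u$ is
\[
d(\varepsilon):=\varepsilon\phi(1/\varepsilon)+(1-\varepsilon)\phi(0),\quad0<\varepsilon<1,\qquad d(1):=0.
\]
We set
\[
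\kappa_u:=\sup_{0<\varepsilon\leq1}\varepsilon d(\varepsilon),\qquad
\Delta_u:=\sup\{d(\varepsilon/2)-d(\varepsilon):0<\varepsilon\leq1,\ d(\varepsilon)<\infty\}.
\]
\end{definition}

For $\PP(B)=\varepsilon\in(0,1)$, interchanging the suprema over $c$ and $m$ gives
\[
\inf_c\rho_u(-x\one_B+c\one_{B^c})=-\sup_m\{m+\varepsilon u(-x-m)+(1-\varepsilon)\phi(0)\}=x-d(\varepsilon).
\]
It follows that $d$ is nonincreasing and that, whenever $\PP(B)\leq\varepsilon<1$ and $0\leq x<d(\varepsilon)$,
\begin{equation}\label{eq:spike}
-x\one_B+c\one_{B^c}\ \text{ is $u$-acceptable for all large }c.
\end{equation}

\begin{theorem}[Strength of a consolidated regime]\label{thm:class}
For every utility $u$:
\begin{enumerate}
\item[(i)] $\sup_{N\in\cK_u}\E[N]=\kappa_u$. This number is finite if and only if $u$ is bounded above and $\phi(z)=O(z^2)$ as $z\to\infty$.
\item[(ii)] $\cK_u$ contains every $N\in L^\infty_+$ with $\E[N]<\limsup_{\varepsilon\downarrow0}\varepsilon d(\varepsilon)$. In particular, $\cK_u=L^\infty_+$ if $\kappa_u=\infty$.
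\item[(iii)] $\frac12\Delta_u\leq\sup_{N\in\cK_u}\rho_u(-N)\leq3\Delta_u$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
The lower bounds come from \eqref{eq:spike}. For (ii), we dominate $N$ by an average of large losses on rare events. The upper bounds require estimates that are uniform in the optimal cash amount $m$. For (i), we apply Fenchel's inequality at a slope adapted to $m$. For (iii), we show that the disutility doubles whenever the loss grows by $\Delta_u$. The complete proof is in Appendix~\ref{app:class}.
\end{proof}

For a regime in isolation, the supremum in (iii) equals $\Lambda$. Indeed, $A-rL\geq-(rL-A)^+$, and Theorem~\ref{thm:hull} applies to the balance sheets $(0,N/r)$. Moreover, $\Delta_u<\infty$ implies $d(2^{-k})\leq k\Delta_u$ and hence $\kappa_u<\infty$. There are thus exactly three cases:
\begin{itemize}
\item If $\Delta_u<\infty$, the group satisfies the regime up to a bounded amount of cash.
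\item If $\kappa_u<\infty=\Delta_u$, the relief is unbounded, but $\E[(rL-A)^+]\leq\kappa_u$.
\item If $\kappa_u=\infty$, the regime does not constrain the group.
\end{itemize}
By \eqref{eq:K}, the guarantees in the first two cases hold within any specification. The third case extends as follows.

\begin{corollary}[Complete collapse]
Assume \textup{(S)} and $u_1\leq\dots\leq u_l$. Then $\cG=\cS$ if and only if $\kappa_{u_1}=\infty$. In that case neutral structures suffice.
\end{corollary}

\begin{proof}
The set $\cS$ is a cone containing a balance sheet with $\E[(r_1L-A)^+]>0$. So $\cG=\cS$ forces $\kappa_{u_1}=\infty$. Conversely, let $\kappa_{u_1}=\infty$ and $(A,L)\in\cS$. Write $(L-A)^+=\sum_i\lambda_iW_i^-$ with positive convex weights and $u_1$-acceptable $W_i$. These positions are $u_j$-acceptable for all $j\leq l$. Put $H_i:=W_i^-/(L-A)$ on $D=\{A<L\}$. On $D_i$ we have $H_i(A-r_jL)\geq H_i(A-L)=W_i$, so Lemma~\ref{lem:share} applies.
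\end{proof}

\begin{corollary}[Explicit deficit sets]\label{cor:explicit}
Consider the power-divergence OCE with exponent $p$ and scale $\theta$.
\begin{enumerate}
\item[(i)] If $p=1$, then $\Delta_u=\theta\log2$, $\kappa_u=\theta/e$, and
\[
\overline{\cK_u}=\{N\in L^\infty_+:\E[\psi(N/\theta)]\leq1\},\qquad
\psi(x):=\begin{cases}e\,x,&0\leq x\leq1,\\ e^x,&x>1.\end{cases}
\]
\item[(ii)] If $1<p<2$, then $\Delta_u=\infty$ and $\kappa_u=\frac{\theta}{p}(2-p)^{(2-p)/(p-1)}$.
\item[(iii)] If $p=2$, then $\Delta_u=\infty$ and $\overline{\cK_u}=\{N\in L^\infty_+:\E[N]\leq\theta/2\}$.
\item[(iv)] If $p>2$, then $\cK_u=L^\infty_+$. The same holds for $\AVaR_\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

The truncated-quadratic utility lies exactly at the threshold. Up to closure, its regime consolidates to $\E[(rL-A)^+]\leq\theta/2$, which is a limit on the expected policyholder deficit \cite{Butsic} at recovery level $r$.

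\section{Sharp Results for RecAV@R and Power-Divergence OCEs}

We now turn to complete specifications from the two families of \cite{PW}, and keep track of the number of entities.

\subsection{RecAV@R and the Number of Entities}

\begin{theorem}[Collapse of RecAV@R]\label{thm:avar}
Let regime $j$ use $\AVaR_{\alpha_j}$, where $\alpha_1\leq\dots\leq\alpha_{l+1}$, and let $n\geq3$. Then
\[
\cG_n=\cS\quad\Longleftrightarrow\quad n\geq\alpha_{l+1}/\alpha_1.
\]
In that case, every balance sheet with $\AVaR_{\alpha_{l+1}}(A-L)\leq0$ has a compliant neutral structure with $n$ entities.
\end{theorem}

\begin{proof}
Let $n\alpha_1\geq\alpha_{l+1}$ and $(A,L)\in\cS$. The default event $D$ has probability less than $\alpha_{l+1}$, so it splits into $n$ events $D_i$ of equal probability less than $\alpha_1$. By \eqref{eq:avar} with $m=c$, the position $-n\|L\|\one_{D_i}+c\one_{D_i^c}$ is acceptable in every regime for large $c$. Apply Lemma~\ref{lem:share} with $H_i=n\one_{D_i}$.

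Conversely, \eqref{eq:deficit} and a union bound give
\begin{equation}\label{eq:union}
\PP(A<r_jL)<n\alpha_j\qquad\text{for all }(A,L)\in\cG_n.
\end{equation}
If $n\alpha_1<\alpha_{l+1}$, take an event $B$ of probability $n\alpha_1$. For large $c$, the balance sheet $(c\one_{B^c},1)$ lies in $\cS$ and violates \eqref{eq:union} for $j=1$.
\end{proof}

Below this threshold, honored structures admit an exact description when there is one partial-recovery regime.

\begin{proposition}[Groups below the threshold]\label{prop:rvar}
Consider the regimes $(r,\AVaR_\beta)$ and $(1,\AVaR_\alpha)$, and let $3\leq n<\alpha/\beta$. For $(A,L)\in\cS$, let $W:=A-rL$ on $\{A<L\}$ and $W:=+\infty$ elsewhere. Let $q$ be the left-continuous quantile function of $W$, and put
\[
I_n:=\frac1\beta\int_{(n-1)\beta}^{n\beta}q(s)\,ds.
\]
If $(A,L)$ has a compliant honored structure with $n$ entities, then $I_n\geq0$. If $I_n>0$, it has a compliant neutral structure with $n$ entities.
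\end{proposition}

\begin{proof}
See Appendix~\ref{app:rvar}.
\end{proof}

The number $-I_n$ is a Range Value at Risk. The same functional arises in \cite{ELW} when one AV@R agent shares risk with $n-1$ Value at Risk agents. Here it arises although all $n$ entities face a coherent test.

\begin{remark}[Netting cycles does not prevent the collapse]
In the setting of Theorem~\ref{thm:avar}, let $(A,L)\in\cS$ with $A,L\geq a_0>0$. Split $D$ into equally likely events $D_1,\dots,D_n$. On $D_i$, pass the amount $A$ along a chain through all entities that ends at entity $i$, which owes $L$ outside. On $D^c$, pass it along the chain $1\to\dots\to n$. Entity $i$ retains $h_i(A-L)/n$, with $h_i$ as in Lemma~\ref{lem:share}, and entity $n$ owes $L$ outside.

No state has a cycle of debts, and the net asset values are the same as before. For $j\leq l$, the position $\bar A_i-r_j\bar L_i$ is at least $-\|L\|$ on $D_i$ and at least $m:=(1-r_l)a_0$ elsewhere. By \eqref{eq:avar}, the structure is compliant once $n\geq(\alpha_{l+1}/\alpha_1)(1+\|L\|/m)$.
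\end{remark}

\subsection{Capital Relief for Power-Divergence OCEs}

Fix $p\geq1$ and let regime $j$ have divergence $\theta_j\phi_p$, for $j=1,\dots,l+1$. Put $(r_0,\theta_0):=(0,0)$, and let $g$ be the greatest convex function on $[0,1]$ with $g(r_k)\leq\theta_k$ for $k=0,\dots,l+1$. Let $J$ be the set of $j\in\{1,\dots,l\}$ such that $g$ has a kink at $r_j$. This is the convex-hull geometry of \cite[Theorem~3.2.7]{PW}, with the origin added because assets are nonnegative.

\begin{theorem}[Exact capital relief]\label{thm:power}
If $J=\emptyset$, then $\cA=\cG=\cS$ and $\Lambda=0$. Otherwise,
\[
\Lambda=\begin{cases}(\log2)\max_{j\in J}\theta_j,&p=1,\\ +\infty,&p>1.\end{cases}
\]
The supremum is already approached by neutral structures with two entities, each of which holds one half of $(A,L)$.
\end{theorem}

\begin{proof}[Proof idea]
Only the regimes in $J$ matter. For $j\in J$, a supporting line of $g$ gives a rare loss that uses up the allowance of regime $j$ and of no other regime. For $p=1$, this loss and the solvent states each contribute almost $1$ to the exponential moment, and a mirror contract removes the second contribution. For $p>1$, a mirror contract on a second rare event hides a fixed fraction of an arbitrarily large loss. The complete proof is in Appendix~\ref{app:power}.
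\end{proof}

For entropic specifications, then, arbitrarily large networks with internal defaults have the same worst-case relief as two twins with one riskless contract.

\section{Illustration: Two Recovery Specifications}

We apply the results to the specifications in \cite[Section~5]{PW}. The first is RecAV@R with $(r_j,\alpha_j)=(0.8,0.02)$, $(0.9,0.06)$, $(1,0.10)$. By Theorem~\ref{thm:avar}, five entities reduce it to $\AVaR_{0.10}$, and four do not.

As an example, let $L=1$, and let $A=0.5$ with probability $5\%$ and $A=1.5$ otherwise. Then $(R_1,R_2,R_3)=(0.3,\,7/30,\,0)$, so a single firm needs additional capital equal to $30\%$ of its liabilities. Five entities with a cycle of debts of size $1.5$ need none. Table~\ref{tab} shows the balance sheet of each of them.

\begin{table}[h]
\centering
\begin{tabular}{lccrrr}
\toprule
Event & Probability & $(\bar A_i,\bar L_i)$ & $r=0.8$ & $r=0.9$ & $r=1$\\
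\midrule
$D_i$ & $1\%$ & $(0.5,\,1.0)$ & $-0.30$ & $-0.40$ & $-0.50$\\
$D\setminus D_i$ & $4\%$ & $(1.5,\,1.5)$ & $0.30$ & $0.15$ & $0$\\
$D^c$ & $95\%$ & $(1.8,\,1.7)$ & $0.44$ & $0.27$ & $0.10$\\
\midrule
Regime risk & & & $0$ & $-47/600$ & $0$\\
\bottomrule
\end{tabular}
\caption{Gross balance sheet and positions $\bar A_i-r\bar L_i$ of one entity.}
\label{tab}
\end{table}

The second specification is entropic, with $(r_j,\theta_j)=(0.8,\frac1{21})$, $(0.85,\frac1{16})$, $(0.9,\frac1{13})$, $(1,\frac18)$. The function $g$ has slopes $\frac5{84}<\frac{80}{273}<\frac{25}{52}$, with kinks at $0.8$ and $0.9$. By Theorem~\ref{thm:power}, the capital relief over all balance sheets and all groups is $(\log2)/13\approx0.053$.

\section{Conclusions}

Convexity does not make recovery requirements stable under consolidation. Intragroup debt replaces a regime by its convex surplus-invariant hull, and the growth of the divergence decides how much protection is left. RecAV@R loses all of its partial-recovery content in a group of explicit size, whereas entropic specifications lose a bounded amount in every group.

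A supervisor who can identify intragroup debt has a simple remedy, which is to apply the recovery fraction to outside liabilities only. The positions $\bar A_i-C_i-r_jL_i$ add up to at most $A-r_jL$, so convexity then restores inheritance. When such debt cannot be identified, for instance because the counterparties are formally unaffiliated, the choice of utility determines the guarantee. For general specifications, we have not obtained a description of $\cG$ more explicit than $\conv\cM$.

\appendix
\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:inherit}}\label{app:inherit}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is immediate, and (iii)$\Rightarrow$(i) follows from Corollary~\ref{cor:basic}. For (ii)$\Rightarrow$(iii) we use the following claim.

\emph{Claim.} Let $W$ be $u$-acceptable with $\PP(W<0)>0$, and let $W=0$ on an event $B_0$ of positive probability. Then $\rho_u(W+c\one_{B_0})<0$ for every $c>0$.

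Choose $m$ with $m+\E[u(W-m)]\geq0$. If $u(c-m)>u(-m)$, the same $m$ proves the claim. Otherwise, concavity and monotonicity give $u(-m)=\sup u$. Since $u(-m)\leq-m$, we get $u(W-m)\leq-m$ everywhere. On $\{W<0\}$ we even have $u(W-m)\leq W-m<-m$. This contradicts the choice of $m$.

Now suppose that $\cA\neq\cS$. Adding a little cash to an element of $\cS\setminus\cA$ gives $(A,L)$ with
\[
R_{l+1}(A,L)<0<\max_{j\leq l}R_j(A,L).
\]
Put $T:=\|L\|+1$, so that $R(A+T,L)\leq-1$. For disjoint events $B_0,B_1$ of probability $\eta>0$ and $t\in[0,T]$, define
\[
(A_t,L'):=\begin{cases}(0,0)&\text{on }B_0,\\(0,1)&\text{on }B_1,\\(A+t,L)&\text{elsewhere,}\end{cases}
\qquad F(t):=\max_{j\leq l}R_j(A_t,L').
\]
By \eqref{eq:lip}, we can fix $\eta$ so small that $R_{l+1}(A_0,L')<0$ and $F(0)>0>F(T)$. Let $t^*>0$ be the smallest zero of the continuous function $F$.

For $j\leq l$, the claim applies to $W=A_{t^*}-r_jL'$ and $c=1-r_j$. It yields
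\[
R_j(A_t+\one_{B_0},L'+\one_{B_0})<0,\qquad j\leq l,
\]
for $t=t^*$, and hence by continuity for some $t\in(0,t^*)$. The full-recovery regime is passed as well, by monotonicity. Thus two halves of $(A_t,L')$ that owe each other $\frac12\one_{B_0}$ form a compliant neutral structure. Since $F(t)>0$, statement (ii) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

We need a splitting property of atomless spaces. If a random variable $T$ takes values in $\{0,1/k,\dots,1\}$, there are events $B_1,\dots,B_k$ with
\begin{equation}\label{eq:split}
\frac1k\sum_{h=1}^k\one_{B_h}=T,\qquad\PP(B_h\mid T)=T.
\end{equation}
To see this, cut each event $\{T=i/k\}$ into $k$ equally likely pieces, and let $B_h$ contain the $i$ cyclically consecutive pieces that start with the $h$-th.

\begin{proof}
Both $\kappa:=\kappa_u$ and $\Delta:=\Delta_u$ are positive. Otherwise $\phi$ would vanish on $[0,\infty)$, and $u(-1)$ would be $-\infty$. By convexity, it suffices to prove the upper bounds for $N=W^-$ with $W$ acceptable. If $\kappa$ or $\Delta$ is finite, then $\phi(0)<\infty$. In that case put
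\[
U(y):=\phi(0)-u(-y),
\]
which is nonnegative and nondecreasing. Acceptability gives an $m$ with $\E[U(m-W)]\leq m+\phi(0)=:\mu$. Therefore
\begin{equation}\label{eq:budget}
\E\bigl[U(m+N)\one_{\{N>0\}}\bigr]\leq\mu.
\end{equation}
Since $z\,d(1/z)=\phi(z)+(z-1)\phi(0)$ for $z\geq1$, conjugacy gives
\begin{equation}\label{eq:U}
U(y)\geq\sup_{z\geq1}z\bigl(y+\phi(0)-d(1/z)\bigr),\qquad\text{with equality for }y\geq0.
\end{equation}
Equality holds because, for $y\geq0$, slopes $z<1$ do no better than $z=1$ in $-u(-y)=\sup_z\{zy-\phi(z)\}$.

\emph{(i)} The lower bound follows from \eqref{eq:spike}. The finiteness criterion follows from $\varepsilon d(\varepsilon)=\varepsilon^2\phi(1/\varepsilon)+\varepsilon(1-\varepsilon)\phi(0)$. If $\kappa<\infty$, then \eqref{eq:U} gives
\[
U(m+N)\geq z(N+\mu-\kappa z),\qquad z\geq1.
\]
If $\mu\geq\kappa$, take $z=\mu/\kappa$. Then \eqref{eq:budget} gives $(\mu/\kappa)\E[N]\leq\mu$. If $\mu<\kappa$, use $U(m+N)\geq N+\mu\geq N$ to obtain $\E[N]\leq\mu$. In both cases $\E[N]\leq\kappa$.

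\emph{(ii)} Choose $b$ with $\E[N]<b<\limsup_{\varepsilon\downarrow0}\varepsilon d(\varepsilon)$. There is an $\varepsilon<1$ such that $x:=b/\varepsilon$ satisfies $\|N\|\leq x<d(\varepsilon)$. For large $k$, the variable $T:=\lceil kN/x\rceil/k$ has mean at most $\varepsilon$. By \eqref{eq:split},
\[
N\leq xT=\frac1k\sum_hx\one_{B_h},\qquad\PP(B_h)\leq\varepsilon.
\]
Hence $N\in\cK_u$ by \eqref{eq:spike} and solidity. If $\kappa=\infty$, the limit superior is infinite because $d$ is nonincreasing.

\emph{(iii)} For the lower bound, let $d(\varepsilon)<\infty$, $\PP(B)=\varepsilon/2$, and $0\leq x<d(\varepsilon/2)$, so that $x\one_B\in\cK_u$. Consider the density $Z=\varepsilon^{-1}\one_B+(2-\varepsilon)^{-1}\one_{B^c}$. As $\phi(z)\leq(1-z)\phi(0)$ for $0\leq z<1$, it satisfies $\E[\phi(Z)]\leq d(\varepsilon)/2$. By \eqref{eq:dual},
\[
\rho_u(-x\one_B)\geq\tfrac12\bigl(x-d(\varepsilon)\bigr).
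\]
Taking the supremum over $x$ and $\varepsilon$ gives $\Delta/2$.

For the upper bound, let $\Delta<\infty$. Then $d$ is finite and $\phi(0)\leq2d(1/2)\leq2\Delta$. If $m<0$, use the cash amount $m$ for $-N$ together with \eqref{eq:budget}:
\[
\rho_u(-N)\leq\E[U(m+N)]-\mu\leq U(m)\leq\phi(0)\leq2\Delta.
\]
If $m\geq0$, put $k:=\lfloor m/\Delta\rfloor$, so that $\mu\leq(k+3)\Delta$. Replacing $z$ by $2z$ in \eqref{eq:U} shows that $U(y+\Delta)\geq2U(y)$ for $y\geq0$. Thus $U(m+N)\geq2^kU(N)$. Using the cash amount $0$ and \eqref{eq:budget}, we obtain
\[
\rho_u(-N)\leq\E\bigl[U(N)\one_{\{N>0\}}\bigr]\leq2^{-k}(k+3)\Delta\leq3\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

\begin{proof}
For $\AVaR_\alpha$ we have $d(\varepsilon)=\infty$ when $\varepsilon<\alpha$. For power divergences,
\begin{equation}\label{eq:dp}
d(\varepsilon)=\theta\log\frac1\varepsilon\quad(p=1),\qquad d(\varepsilon)=\theta\,\frac{\varepsilon^{1-p}-1}{p(p-1)}\quad(p>1).
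\end{equation}
This gives the values of $\Delta_u$. The function $\varepsilon d(\varepsilon)$ is maximal at $\varepsilon=1/e$ if $p=1$, and at $\varepsilon=(2-p)^{1/(p-1)}$ if $1<p<2$. It equals $\theta(1-\varepsilon)/2$ if $p=2$, and it is unbounded if $p>2$. Theorem~\ref{thm:class} now yields everything except the entropic deficit set.

For that set, scale to $\theta=1$. The function $\psi$ is convex and continuous, and $\psi(W^-)\leq e^{-W}$. Hence $\E[\psi(N)]\leq1$ on $\overline{\cK_u}$.

Conversely, let $\E[\psi(N)]<1$. By rounding up and solidity, we may assume that $kN$ is integer-valued for some $k$. Apply \eqref{eq:split} to $T=\min\{N,1\}$, and put $N_h:=\max\{N,1\}\one_{B_h}$. Then $N=\frac1k\sum_hN_h$. Since $B_h\supseteq\{N\geq1\}$,
\[
\E\bigl[e^{N_h}\one_{B_h}\bigr]=\E[\psi(N)]<1.
\]
So $-N_h+c\one_{B_h^c}$ is acceptable for large $c$, and $N\in\cK_u$. If $\E[\psi(N)]=1$, apply this to $sN$ and let $s\uparrow1$.
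\end{proof}

\subsection{Proof of Proposition~\ref{prop:rvar}}\label{app:rvar}

\begin{proof}
Write $D=\{A<L\}$.

\emph{Sufficiency.} Let $I_n>0$. There is a $\beta'\in(0,\beta)$ such that $b:=(n-1)\beta'$ satisfies $\int_b^{b+\beta}q(s)\,ds>0$. Indeed, if $\PP(D)<n\beta$, the integral is infinite for $\beta'$ near $\beta$. Otherwise $q$ is bounded on $(0,n\beta)$, and the integral is continuous in $\beta'$.

Choose a uniform variable $V$ with $W=q(V)$. For $i<n$, set $D_i:=D\cap\{(i-1)\beta'<V\leq i\beta'\}$, and set $D_n:=D\cap\{V>b\}$. For $i<n$ we have $\PP(D_i)<\beta$, so $-n\|L\|\one_{D_i}+c\one_{D_i^c}$ is acceptable for large $c$. For $c\geq\|A\|$, the position $(A-rL)\one_{D_n}+c\one_{D_n^c}$ has quantile function $\min\{q(b+s),c\}$ at $s\in(0,\beta)$. By monotone convergence, it is acceptable for large $c$, and so is its $n$-fold multiple. Apply Lemma~\ref{lem:share} with $H_i=n\one_{D_i}$.

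\emph{Necessity.} Take a compliant honored structure. Put $W_i:=\bar A_i-r\bar L_i$ and $D_i:=\{\pi_i<1\}$. On $D_i$ we have $C_i=0$, and hence $A_i'-rL_i=W_i$ in the notation of \eqref{eq:net}. Outside $D_i$ we have $A_i'\geq L_i$. Consequently, for $\omega\in D$,
\begin{equation}\label{eq:sum}
W(\omega)\geq\sum_{i:\,\omega\in D_i}W_i(\omega),\qquad\text{and the sum is nonempty.}
\end{equation}
By \eqref{eq:avar}, there are $m_i\geq0$ with $\E[(m_i-W_i)^+]\leq\beta m_i$. Number the entities so that $m_1$ is smallest.

We may assume that $\tau:=q((n-1)\beta)<0$ and $I_n<\infty$. Then $\PP(W<0)\geq(n-1)\beta$. If $m_1=0$, then $W_1\geq0$, and \eqref{eq:sum} gives the contradiction $\PP(W<0)\leq\sum_{i\geq2}\PP(W_i<0)<(n-1)\beta$. Thus $m_1>0$. Set
\[
f:=(1-W/m_1)^+,\qquad f_i:=(1-W_i/m_i)^+,\qquad\nu:=1-\tau/m_1>1.
\]
We claim that
\[
\min\{f,\nu\}\leq f_1+\nu\sum_{i\geq2}f_i.
\]
This is clear outside $D$, where $f=0$, and wherever $W_i\leq0$ for some $i\geq2$. In any other state, \eqref{eq:sum} gives either $W\geq W_1$, so that $f\leq f_1$, or $W\geq W_i>0$ for some $i\geq2$, so that $f\leq f_i$ because $m_1\leq m_i$.

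Taking expectations and using $\E[f_i]\leq\beta$, we obtain
\[
\nu(n-1)\beta+\int_{(n-1)\beta}^{n\beta}\Bigl(1-\frac{q(s)}{m_1}\Bigr)^+ds\leq\beta+\nu(n-1)\beta.
\]
Hence $\beta(1-I_n/m_1)\leq\beta$, that is, $I_n\geq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
\emph{Upper bounds.} Let $j\in\{1,\dots,l\}\setminus J$, and let $k<j<k'$ be its neighbors in $J\cup\{0,l+1\}$. For some $\xi\in(0,1)$,
\[
r_j=\xi r_k+(1-\xi)r_{k'},\qquad\theta_j\geq\xi\theta_k+(1-\xi)\theta_{k'}.
\]
For each density $Z$ of finite divergence, the expression $r\E[ZL]-\E[ZA]-\theta\E[\phi_p(Z)]$ is affine in $(r,\theta)$, nonincreasing in $\theta$, and nonpositive at $(0,0)$. With $R_0:=0$, formula \eqref{eq:dual} gives $R_j\leq\xi R_k+(1-\xi)R_{k'}$. Hence, on $\cB$,
\[
R\leq\max\{R_k:k\in J\cup\{0,l+1\}\}.
\]
If $J=\emptyset$, this shows that $\cA=\cS$. Then $\cG=\cA$, and $\Lambda=0$ because $(0,0)\in\cA$.

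If $p=1$, every $u_j$-acceptable $W$ satisfies $\E[e^{W^-/\theta_j}]\leq1+\E[e^{-W/\theta_j}]\leq2$. By \eqref{eq:deficit} and convexity, $R_j\leq\theta_j\log2$ on $\cG$. Since $R_{l+1}\leq0$ on $\cG$, the upper bound follows.

\emph{Lower bounds.} Fix $j\in J$. Choose $y$ strictly between the one-sided slopes of $g$ at $r_j$, and put $a:=r_jy-\theta_j$. The line $r\mapsto ry-a$ touches $g$ only at $r_j$. Therefore $a>0$, $y>0$, and
\begin{equation}\label{eq:line}
r_jy-a=\theta_j,\qquad r_ky-a<\theta_k\quad(k\neq j).
\end{equation}

Let $p=1$ and $\eta\in(0,1)$. Take $\PP(B)=(1-\eta)e^{-t}$, and let $(A,L)$ equal $t(a,y)$ on $B$ and $(\eta,0)$ elsewhere. By \eqref{eq:line}, as $t\to\infty$,
\[
\E\bigl[e^{(r_kL-A)/\theta_k}\bigr]\longrightarrow
\begin{cases}e^{-\eta/\theta_k},&k\neq j,\\ 1-\eta+e^{-\eta/\theta_j},&k=j.\end{cases}
\]
For large $t$, all regimes $k\neq j$ are passed. The event $B$ contributes exactly $1-\eta$ in regime $j$. So the mirror amount $C=c\one_{B^c}$ makes this regime pass for large $c$, and it harms no other regime. Letting $t\to\infty$ and then $\eta\downarrow0$ gives $\Lambda\geq\theta_j\log2$.

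Let $p>1$. Choose $\eta>0$ with $r_ky-a<\theta_k(1+\eta)^{1-p}$ for all regimes $k\neq j$. For small $\varepsilon$, take disjoint events with $\PP(B)=\varepsilon$ and $\PP(B_0)=\eta\varepsilon$, and put
\[
t:=\frac{\varepsilon^{1-p}-2}{p(p-1)},\qquad
(A,L):=\begin{cases}t(a,y)&\text{on }B,\\(0,0)&\text{on }B_0,\\(c,0)&\text{elsewhere.}\end{cases}
\]
Let $d_k$ be the loss allowance of regime $k$. By \eqref{eq:dp}, for small $\varepsilon$,
\[
t\theta_j<d_j(\varepsilon),\qquad t(r_ky-a)^+<d_k\bigl((1+\eta)\varepsilon\bigr)\quad(k\neq j).
\]
For large $c$, the regimes $k\neq j$ are passed by \eqref{eq:spike}, applied to $B\cup B_0$. After the mirror amount $C=c\one_{B_0}$ is added, regime $j$ is passed by \eqref{eq:spike}, applied to $B$. Thus $(A,L)\in\cG_2$.

For $s\in(0,1)$, insert the density $Z=s\varepsilon^{-1}\one_B+(1-s)(\eta\varepsilon)^{-1}\one_{B_0}$ into \eqref{eq:dual}. Since $\E[\phi_p(Z)]=(\E[Z^p]-1)/(p(p-1))$, we obtain, whatever the value of $c$,
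\[
\liminf_{\varepsilon\downarrow0}\frac{R_j(A,L)}{t}\geq\theta_j\bigl(s-s^p-(1-s)^p\eta^{1-p}\bigr).
\]
The right-hand side is positive for $s$ near $1$, because $s-s^p\sim(p-1)(1-s)$ and $p>1$. As $t\to\infty$, we conclude that $\Lambda=\infty$.

In both constructions $C$ vanishes on $\{A<L\}$, so the two-entity structures are neutral.
\end{proof}

\end{document}
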